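\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\re}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
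\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Constrained multi-cluster games over directed graphs:\\
A short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-cluster game, agents cooperate within clusters that compete with one another. For such games with constraint sets and directed communication, Nguyen, Bianchi, D\"orfler, Nguyen and Nedi\'c proposed a projected gradient-tracking algorithm, and outlined a proof of linear convergence that needs three coupled error recursions and a small averaging parameter. This paper gives a short, self-contained proof with one Lyapunov function. The projection and consensus steps dissipate the squared displacement of the iterate, and this displacement is the only source of tracking error. The proof covers every averaging parameter in $(0,1]$, so averaging can be dropped. A three-agent example shows that the $3\times3$ error inequality in the original theorem is false as printed. We recover that inequality from the same lemmas after correcting two of its error measures.
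\end{abstract}

\section{Introduction}

Multi-cluster games \cite{Ye} describe networks in which groups of cooperating agents, such as the units of a microgrid, compete against other groups. They include both distributed optimization and non-cooperative games. The goal is to reach a Nash equilibrium (NE) when each agent knows only its own cost and talks only to its neighbors.

Discrete-time methods usually combine consensus with gradient tracking. The work in \cite{Meng} considers undirected leader-follower networks, while \cite{Zim21} treats unconstrained games on directed graphs. Reference \cite{Zim22} handles compact constraint sets with a single step-size on undirected graphs, and \cite{Lei} lets agents enter and leave an undirected network. Nguyen et al.\ \cite{source} treat constraints and directed graphs together by adapting the Projected Push-Pull method of \cite{Akgun}, which damps the projected step with an averaging parameter $\gamma$.

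The analysis in \cite{source} is, to our knowledge, the only one for this setting. It bounds an optimality gap, a consensus error and a tracking error in terms of one another. The first bound relies on an eigenvalue estimate from \cite{END}. The other two, and the determinant computation that controls the resulting matrix, are referred to \cite{Akgun,Zim21}. The parameter $\gamma$ has to be small because the length of a projected step cannot be bounded by a small multiple of the optimality gap \cite[Sec.~VI-D]{Akgun}.

\textbf{Contributions.} We prove the linear convergence asserted in \cite[Theorem~1]{source} without bounding the step length in this way. Its square enters the optimality gap with a negative sign and the tracking error with a positive sign, so a weighted sum of these two errors contracts (Theorem~\ref{thm:main}). No consensus recursion, auxiliary exact-gradient iterate or spectral computation is needed, and one step-size range serves all $\gamma\in(0,1]$. The theorem in \cite{source} also asserts a one-step $3\times3$ inequality. That inequality is false as printed (Section~\ref{sec:example}), and Theorem~\ref{thm:matrix} proves it with two error measures corrected.

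Several ingredients come from earlier work. Rescaling the norm player by player, to offset unequal Perron weights, is the device of \cite{END} for single-agent players; we extend it to clusters. Charging tracking errors to the squared step length is familiar from distributed optimization \cite{SONATA}, where the negative term comes from descent of a common objective. A game has no such objective, and we use the projection residual instead, as in constrained consensus \cite{NOP}. Lemma~\ref{lem:mix} is the standard variance argument for stochastic matrices (cf.\ \cite{NNN}), which we include with its proof.

\textbf{Notations.} We write $[n]=\{1,\ldots,n\}$, $\one$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm. For a matrix $\ba$ with rows $a^i$ and a positive vector $\psi$, let $\|\ba\|_\psi^2=\sum_i\psi_i|a^i|^2$ and $\|\ba\|_{\psi^{-1}}^2=\sum_i|a^i|^2/\psi_i$. In any Euclidean space, the projection $\Pi$ onto a nonempty closed convex set satisfies
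\begin{equation}\label{eq:firm}
\|\Pi[a]-\Pi[b]\|^2\le\la\Pi[a]-\Pi[b],\,a-b\ra ,
\end{equation}
and in particular is nonexpansive. Convexity of the square gives
\begin{equation}\label{eq:square}
(\theta a+b)^2\le\theta a^2+\frac{b^2}{1-\theta}\qquad(a,b\in\re,\ 0\le\theta<1).
\end{equation}
The letter $K$ denotes a positive constant that may change from one occurrence to the next. It depends only on the game and the weight matrices, never on the step-sizes, the iteration or the initial point.

\section{Problem Formulation}

\subsection{Multi-cluster Game}

A set $\V$ of $N$ agents is partitioned into clusters $\V_1,\ldots,\V_H$ of sizes $N_1,\ldots,N_H$, with agents numbered cluster by cluster. Cluster $h$ chooses $x_h\in X_h\subseteq\re^{p_h}$, and the joint action is $x=(x_h,x_{-h})\in X=X_1\times\cdots\times X_H\subseteq\re^p$. Agent $i$ has a cost $f^i:\re^p\to\re$, and cluster $h$ has the cost $F_h=N_h^{-1}\sum_{i\in\V_h}f^i$. A point $x^*\in X$ is an NE if each $x_h^*$ minimizes $F_h(\cdot,x_{-h}^*)$ over $X_h$. The game mapping $M:\re^p\to\re^p$ has blocks $M_h=\nabla_hF_h$, where $\nabla_h$ is the gradient in $x_h$. All four assumptions below are those of \cite{source}, except that we need strong monotonicity only on $X$.

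\begin{assumption}\label{as:cost}
Each $X_h$ is nonempty, closed and convex. For $i\in\V_h$, the function $f^i$ is convex and continuously differentiable in $x_h$, and $\nabla_hf^i$ is Lipschitz in each of $x_h$ and $x_{-h}$, uniformly in the other (hence Lipschitz on $\re^p$).
\end{assumption}

\begin{assumption}\label{as:mono}
For some $\mu>0$, we have $(M(x)-M(x'))^\T(x-x')\ge\mu|x-x'|^2$ for all $x,x'\in X$.
\end{assumption}

By convexity, the NEs are the solutions of the variational inequality for $M$ on $X$. A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution \cite[Theorem~2.3.3]{FP}. Thus there is a unique NE $x^*$, and its optimality conditions read
\begin{equation}\label{eq:NE}
x_h^*=\Pi_{X_h}[x_h^*-tM_h(x^*)]\qquad(t\ge0,\ h\in[H]).
\end{equation}

\subsection{Communication Networks}

Agents communicate within cluster $h$ through a nonnegative matrix $\bC_h\in\re^{N_h\times N_h}$, and across the whole network through a nonnegative matrix $\bR\in\re^{N\times N}$. The graph of a matrix has the edge $(j,i)$ when its $(i,j)$ entry is positive.

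\begin{assumption}\label{as:C}
Each $\bC_h$ has a strongly connected graph and a positive diagonal, and $\one^\T\bC_h=\one^\T$.
\end{assumption}

\begin{assumption}\label{as:R}
The matrix $\bR$ has a strongly connected graph and a positive diagonal, and $\bR\one=\one$.
\end{assumption}

By the Perron--Frobenius theorem \cite[Ch.~8]{HJ}, there are positive vectors $\pi_h$ and $\phi$, each with entries summing to $1$, such that $\bC_h\pi_h=\pi_h$ and $\phi^\T\bR=\phi^\T$. Assumptions~\ref{as:cost}--\ref{as:R} are in force from now on.

\subsection{Partial-decision Information Notations}

For $\ba\in\re^{N\times p}$, the block $a_h^i\in\re^{p_h}$ is the part of row $i$ that refers to cluster $h$. We call $\ba$ block diagonal if $a_h^i=0$ whenever $i\notin\V_h$. Agent $i\in\V_h$ stores two estimates $v^i(k),z^i(k)\in\re^p$ of the joint action and a gradient tracker $y_h^i(k)\in\re^{p_h}$. These form the matrices $\bv(k),\bz(k)$ and the block diagonal matrix $\bY(k)$. Let
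\[
\Omega=\{\ba: a_h^i\in X_h\text{ for all }h\in[H],\ i\in\V_h\},\qquad
\X=\{\one x^\T:x\in X\},\qquad \bx^*=\one(x^*)^\T .
\]
Both sets are closed and convex, and $\bx^*\in\X\subseteq\Omega$.

\section{Algorithm}

The algorithm of \cite{source} has a step-size $\alpha>0$ and an averaging parameter $\gamma$, which we allow to range over $(0,1]$. It starts from $\bv(0)=\bz(0)\in\Omega$ and $y_h^i(0)=\nabla_hf^i(v^i(0))$. For $k\ge0$, agent $i\in\V_h$ computes
\begin{equation}\label{eq:alg}
\begin{aligned}
v^i(k+1)&=\textstyle\sum_{j\in\V}[\bR]_{ij}z^j(k),\\
y_h^i(k+1)&=\textstyle\sum_{j\in\V_h}[\bC_h]_{ij}y_h^j(k)+\nabla_hf^i(v^i(k+1))-\nabla_hf^i(v^i(k)),\\
z_h^i(k+1)&=(1-\gamma)\Pi_{X_h}[v_h^i(k+1)]+\gamma\Pi_{X_h}[v_h^i(k+1)-\alpha y_h^i(k+1)],\\
z_{-h}^i(k+1)&=v_{-h}^i(k+1).
\end{aligned}
\end{equation}
We usually omit the argument $k$ and mark time $k+1$ by a subscript $+$.

\subsection{Cluster Gradient Tracking}

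Let $\bG(\ba)$ be the block diagonal matrix with blocks $\nabla_hf^i(a^i)$, $i\in\V_h$. Put $\bC=\Diag((\bC_h)_h)$, $\bB=\Diag((\pi_h\one^\T)_h)$ and $\bA(\ba)=\bB\bG(\ba)$. The maps $\bG$ and $\bA$ are Lipschitz, and
\begin{equation}\label{eq:A}
[\bA(\one x^\T)]_h^i=N_h[\pi_h]_i\,M_h(x)\qquad(i\in\V_h).
\end{equation}
We have $\bY_+=\bC\bY+\bG(\bv_+)-\bG(\bv)$ and $\bB\bC=\bC\bB=\bB$, so $\bB\bY=\bA(\bv)$ by induction. Hence $\bs=(\bI-\bB)\bY$ satisfies
\begin{equation}\label{eq:s}
\bY=\bA(\bv)+\bs,\qquad \bs_+=\bC\bs+(\bI-\bB)\big(\bG(\bv_+)-\bG(\bv)\big).
\end{equation}
The matrix $\bs$ is block diagonal, and its diagonal blocks $\bs_h\in\re^{N_h\times p_h}$ satisfy $\one^\T\bs_h=0$. As in \cite{source}, the tracking error is the norm
\[
S=\textstyle\sum_{h\in[H]}\|\bs_h\|_{\pi_h^{-1}} .
\]

\subsection{Compact Form}

Let $\Pi_\Omega$ project each block $a_h^i$ with $i\in\V_h$ onto $X_h$ and leave the other blocks unchanged. Set $\gamma_0=0$ and $\gamma_k=\gamma$ for $k\ge1$. Then, at every time $k\ge0$,
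\begin{equation}\label{eq:compact}
\bz=(1-\gamma_k)\bp_0+\gamma_k\bp_\alpha\in\Omega,\qquad \bv_+=\bR\bz,\qquad\text{where }\ \bp_t=\Pi_\Omega[\bv-t\bY].
\end{equation}
By \eqref{eq:NE} and \eqref{eq:A},
\begin{equation}\label{eq:fixed}
\bx^*=\Pi_\Omega[\bx^*-t\bA(\bx^*)]\qquad(t\ge0).
\end{equation}

\section{Analysis}

\subsection{Preliminaries}

Averaging \eqref{eq:A} with the weights $\phi_i$ multiplies $M_h$ by a factor $w_h$ that varies from cluster to cluster. We choose the inner product on $\re^{N\times p}$ that cancels these factors:
\begin{equation}\label{eq:inner}
\la\ba,\bc\ra=\sum_{h\in[H]}\frac1{w_h}\sum_{i\in\V}\phi_i\,(a_h^i)^\T c_h^i,\qquad
w_h=N_h\sum_{i\in\V_h}\phi_i[\pi_h]_i .
\end{equation}
From now on $\|\cdot\|$ is its norm. Since $\Omega$ is a product over blocks and each block carries a scalar weight, $\Pi_\Omega$ is the projection onto $\Omega$ in this norm. Define
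\[
\Delta(\ba)=\min_{\bc\in\X}\|\ba-\bc\|,\qquad r=\|\bz-\bv\|+\Delta(\bz).
\]
The residual $r$ will control the displacement $\bv_+-\bv$. By the triangle inequality, it also satisfies $\Delta(\bv)\le r$.

\begin{lemma}\label{lem:mix}
Let $W\in\re^{n\times n}$ be row-stochastic, with a strongly connected graph and a positive diagonal. Let $\psi$ be a positive vector with $\psi^\T W=\psi^\T$. There is $\delta\in(0,\frac12]$ such that, for every matrix $\ba$ with $n$ rows,
\[
\|W\ba\|_\psi^2\le\|\ba\|_\psi^2-\delta\max_{i,j}|a^i-a^j|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Apply the variance identity to each row of $W$ and sum with the weights $\psi_i$:
\[
\|\ba\|_\psi^2-\|W\ba\|_\psi^2=\sum_i\psi_i\sum_{j<l}W_{ij}W_{il}|a^j-a^l|^2 .
\]
The two farthest rows of $\ba$ are joined by a path with fewer than $n$ edges. So some edge $(j,i)$ has $|a^i-a^j|$ at least $1/n$ times their distance. The right side is at least $\psi_iW_{ii}W_{ij}|a^i-a^j|^2$, and this coefficient is positive on each of the finitely many edges.
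\end{IEEEproof}

\begin{lemma}\label{lem:R}
There is $\delta\in(0,\frac12]$ such that, for all $\bz\in\Omega$ and $\bc\in\X$,
\[
\|\bR\bz-\bc\|^2\le\|\bz-\bc\|^2-\delta\,\Delta(\bz)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Since $\bR\bc=\bc$, Lemma~\ref{lem:mix} applied to each block column of $\bz-\bc$ gives the inequality with $\sum_hw_h^{-1}\max_{i,j}|z_h^i-z_h^j|^2$ in place of $\Delta(\bz)^2$. Pick one agent $i_h$ in each cluster $h$ and set $x_h=z_h^{i_h}\in X_h$. The sum is then at least $\|\bz-\one x^\T\|^2\ge\Delta(\bz)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:C}
There is $\sigma_C\in(0,1)$ such that $S_+\le\sigma_CS+Kr$ for all $k\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $P=\Diag(\pi_h)$ and apply Lemma~\ref{lem:mix} with $W=P^{-1}\bC_hP$, $\psi=\pi_h$ and $\ba=P^{-1}\bs_h$. The rows of $\ba$ have $\pi_h$-weighted mean zero, so $\|\ba\|_{\pi_h}\le\max_{i,j}|a^i-a^j|$. Hence, for some $\sigma_C\in(0,1)$ common to all clusters,
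\[
\|\bC_h\bs_h\|_{\pi_h^{-1}}=\|W\ba\|_{\pi_h}\le\sigma_C\|\ba\|_{\pi_h}=\sigma_C\|\bs_h\|_{\pi_h^{-1}} .
\]
Now \eqref{eq:s} gives $S_+\le\sigma_CS+K\|\bv_+-\bv\|$. If $\bc$ is the point of $\X$ nearest to $\bz$, Lemma~\ref{lem:R} gives
\[
\|\bv_+-\bv\|\le\|\bR\bz-\bc\|+\|\bc-\bz\|+\|\bz-\bv\|\le2r ,
\]
which completes the proof.
\end{IEEEproof}

\subsection{Main Results}

The errors studied in \cite{source} are\footnote{The sums defining $D$ are printed in \cite{source} over $\V_h$, with $h$ unspecified. We read them over $\V$, as in \cite{Akgun}. Theorem~\ref{thm:main} and the counterexample in Section~\ref{sec:gap} hold under either reading.}
\[
\bE(k)=\big(\|\bz(k)-\bx^*\|_\phi,\ D(\bv(k)),\ S(k)\big)^\T,\qquad
D(\bv)^2=\textstyle\sum_{i,j\in\V}\phi_i\phi_j|v^i-v^j|^2 .
\]
Theorem~1 there asserts linear convergence for all small $\alpha$ and all $\gamma$ below a threshold depending on $\alpha$. It does so through a relation
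\begin{equation}\label{eq:printed}
\bE(k+1)\le
\begin{bmatrix}
1-\gamma\rho_\alpha+\OO(\alpha\gamma^2)&\OO(\alpha\gamma)&\OO(\alpha\gamma)\\
\OO(\gamma)&\sigma_R+\OO(\alpha\gamma)&\OO(\alpha\gamma)\\
\OO(\gamma)&\OO(1)&\sigma_C+\OO(\alpha\gamma)
\end{bmatrix}\bE(k),
\end{equation}
where $\rho_\alpha,\sigma_R,\sigma_C\in(0,1)$ and the matrix has spectral radius less than $1$. We first prove convergence directly and then return to \eqref{eq:printed}.

Let $m=\frac{\mu}{2}\min_hw_h$, let $\ell\ge2m$ be a Lipschitz constant of $\bA$ in the norm $\|\cdot\|$, and let $\tau=2m/\ell^2$, so that $m\tau\le\frac12$. Write
\[
\bu=\bv-\bx^*,\qquad \bg=\bY-\bA(\bx^*).
\]

\begin{lemma}\label{lem:grad}
For all $k\ge0$ and $t\in[0,\tau]$, we have $\|\bu-t\bg\|\le(1-mt)\|\bu\|+Kt\,(\Delta(\bv)+S)$.
\end{lemma}

\begin{IEEEproof}
The left side is convex in $t$, the right side is affine, and they agree at $t=0$. So it suffices to take $t=\tau$. Let $\bc=\one x^\T$ be the projection of $\bv$ onto $\X$, and put $\bu'=\bc-\bx^*$ and $\bg'=\bA(\bc)-\bA(\bx^*)$. By \eqref{eq:A} and \eqref{eq:inner},
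\[
\la\bg',\bu'\ra=(M(x)-M(x^*))^\T(x-x^*)\ge\mu|x-x^*|^2\ge2m\|\bu'\|^2 .
\]
Nonexpansiveness gives $\|\bu'\|\le\|\bu\|$, and therefore
\[
\|\bu'-\tau\bg'\|^2\le(1-4m\tau+\ell^2\tau^2)\|\bu'\|^2=(1-2m\tau)\|\bu'\|^2\le(1-m\tau)^2\|\bu\|^2 .
\]
Finally, $\bu-\bu'=\bv-\bc$ and $\bg-\bg'=\bA(\bv)-\bA(\bc)+\bs$ both have norm at most $K(\Delta(\bv)+S)$. Since $\tau$ is a constant, the triangle inequality gives the claim.
\end{IEEEproof}

The key step is to keep the term $\|\bz-\bv\|^2$, which plain nonexpansiveness would lose.

\begin{lemma}\label{lem:proj}
For all $k\ge0$, $\alpha\in(0,\tau/2]$ and $\gamma\in(0,1]$,
\[
\|\bz-\bx^*\|^2+\tfrac12\|\bz-\bv\|^2\le(1-m\alpha\gamma_k)\|\bu\|^2+K\alpha\,(\Delta(\bv)^2+S^2).
\]
\end{lemma}

\begin{IEEEproof}
Fix $t\ge0$ and let $\bd=\bp_t-\bv$, so that $\bp_t-\bx^*=\bu+\bd$. By \eqref{eq:firm} and \eqref{eq:fixed}, $\la\bu+\bd,\bd+t\bg\ra\le0$. Hence
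\begin{align*}
\|\bp_t-\bx^*\|^2+\tfrac12\|\bp_t-\bv\|^2
&=\|\bu\|^2+2\la\bu+\bd,\bd\ra-\tfrac12\|\bd\|^2\\
&\le\|\bu\|^2-2t\la\bg,\bu\ra-2t\la\bg,\bd\ra-\tfrac12\|\bd\|^2\\
&\le\|\bu\|^2-2t\la\bg,\bu\ra+2t^2\|\bg\|^2
=\tfrac12\|\bu\|^2+\tfrac12\|\bu-2t\bg\|^2 .
\end{align*}
For $t=0$ the last expression is $\|\bu\|^2$. For $t=\alpha$ it is at most $(1-m\alpha)\|\bu\|^2+K\alpha(\Delta(\bv)^2+S^2)$, by Lemma~\ref{lem:grad} and \eqref{eq:square} with $\theta=1-2m\alpha$. The left side is a convex function of $\bp_t$, so \eqref{eq:compact} gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cost}--\ref{as:R}, there is $\bar\alpha>0$ such that, for all $\alpha\in(0,\bar\alpha]$ and all $\gamma\in(0,1]$, algorithm \eqref{eq:alg} satisfies
\[
|\bE(k)|^2\le K(1-m\alpha\gamma)^k\,|\bE(0)|^2\qquad(k\ge0).
\]
In particular, $z^i(k)\to x^*$ at a linear rate for every agent $i$.
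\end{theorem}

\begin{IEEEproof}
Let $\alpha\le\tau/2$. Lemma~\ref{lem:R} with $\bc=\bx^*$ gives $\|\bu_+\|^2\le\|\bz-\bx^*\|^2-\delta\Delta(\bz)^2$. Insert Lemma~\ref{lem:proj}, and use $\Delta(\bv)\le r$ and $\frac12\|\bz-\bv\|^2+\delta\Delta(\bz)^2\ge\frac\delta2r^2$. This gives the first inequality below. The second follows from Lemma~\ref{lem:C} and \eqref{eq:square}:
\begin{align*}
\|\bu_+\|^2&\le(1-m\alpha\gamma_k)\|\bu\|^2-\tfrac\delta2r^2+K_1\alpha\,(r^2+S^2),\\
S_+^2&\le\sigma_CS^2+K_2r^2 .
\end{align*}
Here $K_1,K_2$ are fixed values of $K$. Set
\[
\kappa=\frac{\delta}{4K_2},\qquad V=\|\bu\|^2+\kappa S^2,\qquad
\bar\alpha=\min\Big\{\frac\tau2,\ \frac{\delta}{4K_1},\ \frac{1-\sigma_C}{m+K_1/\kappa}\Big\}.
\]
Add $\kappa$ times the second inequality to the first. For $\alpha\le\bar\alpha$, the coefficient of $r^2$ is $K_1\alpha-\delta/4\le0$, and that of $\kappa S^2$ is $\sigma_C+K_1\alpha/\kappa\le1-m\alpha$. Therefore
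\[
V_+\le(1-m\alpha\gamma_k)V .
\]
As $m\alpha\gamma\le\frac14$, it follows that $V(k)\le\frac43(1-m\alpha\gamma)^kV(0)$. Since $\bv(0)=\bz(0)$, we have $V(0)\le K|\bE(0)|^2$. Since $\Delta(\bv)\le\|\bu\|$ and $D(\bv)\le K\|\bu\|$, Lemma~\ref{lem:proj} gives $|\bE(k)|^2\le KV(k)$.
\end{IEEEproof}

This completes the proof of convergence. The next result is needed only to recover the matrix relation. It is \eqref{eq:printed} with $\rho_\alpha=m\alpha$, after replacing $\|\cdot\|_\phi$ by $\|\cdot\|$ and $D$ by $\Delta$. The role of $\sigma_R$ is played by $\hat\sigma_R=1-\delta/2$, with $\delta$ from Lemma~\ref{lem:R}.

\begin{theorem}\label{thm:matrix}
Let $\hat\bE(k)=(\|\bz(k)-\bx^*\|,\ \Delta(\bv(k)),\ S(k))^\T$. Under Assumptions~\ref{as:cost}--\ref{as:R}, there are $K$ and $\bar\gamma\in(0,1)$ such that, for all $\alpha\in(0,\tau]$, $\gamma\in(0,\bar\gamma)$ and $k\ge0$,
\[
\hat\bE(k+1)\le\bM\hat\bE(k),\qquad
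\bM=\begin{bmatrix}
1-m\alpha\gamma+K\alpha\gamma^2&K\alpha\gamma&K\alpha\gamma\\
K\gamma&\hat\sigma_R&K\alpha\gamma\\
K\gamma&K&\sigma_C+K\alpha\gamma
\end{bmatrix}.
\]
The spectral radius $\rho_{\bM}$ is less than $1$, and $|z^i(k)-x^*|=\OO(\rho_{\bM}^k)$ for every agent $i$.
\end{theorem}

\begin{IEEEproof}
Write $\hat\bE=(e,\Delta,S)^\T$ and $b=\|\bz-\bp_0\|$. Since $\X\subseteq\Omega$, the projection $\bp_0$ of $\bv$ satisfies $\|\bp_0-\bv\|\le\Delta$ and $\Delta(\bp_0)\le\Delta$. So $\|\bz-\bv\|$ and $\Delta(\bz)$ are both at most $\Delta+b$. Lemma~\ref{lem:R}, with $\bc$ nearest to $\bz$, and Lemma~\ref{lem:C} now give
\begin{equation}\label{eq:rows}
\Delta_+\le\sqrt{1-\delta}\,(\Delta+b),\qquad S_+\le\sigma_CS+K(\Delta+b).
\end{equation}
By \eqref{eq:fixed}, nonexpansiveness and Lemma~\ref{lem:grad},
\begin{equation}\label{eq:pt}
\|\bp_t-\bx^*\|\le(1-mt)\|\bu\|+Kt(\Delta+S)\qquad(t\in\{0,\alpha\}).
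\end{equation}
Thus $b\le\gamma\|\bp_\alpha-\bp_0\|\le2\gamma\|\bu\|+K\alpha\gamma(\Delta+S)$, while $\|\bu\|\le e+\Delta+b$. For $\gamma\le\frac14$ this yields $b\le K\gamma(e+\Delta+\alpha S)$. Substituting into \eqref{eq:rows} gives the last two rows of $\bM$, because $\sqrt{1-\delta}+K\gamma\le\hat\sigma_R$ for small $\gamma$.

Next, \eqref{eq:compact} and \eqref{eq:pt} at time $k+1$ give $e_+\le(1-m\alpha\gamma)\|\bu_+\|+K\alpha\gamma(\Delta_++S_+)$. Here $\|\bu_+\|\le e$ by Lemma~\ref{lem:R}, and $\Delta_++S_+\le K(\gamma e+\Delta+S)$ by the last two rows. This gives the first row.

For $\xi=(1,\gamma^{2/3},\gamma^{1/3})^\T$, the three ratios $[\bM\xi]_j/\xi_j$ are
\[
1-\alpha\gamma\big(m-\OO(\gamma^{1/3})\big),\qquad\hat\sigma_R+\OO(\gamma^{1/3}),\qquad\sigma_C+\OO(\gamma^{1/3}),
\]
uniformly in $\alpha\le\tau$. For small $\gamma$ all are less than $1$, so $\bM$ contracts the norm $\max_j|a_j|/\xi_j$ and $\rho_{\bM}<1$. Being positive, $\bM$ has a positive eigenvector for $\rho_{\bM}$. A multiple of it dominates $\hat\bE(0)$, whence $\hat\bE(k)=\OO(\rho_{\bM}^k)$.
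\end{IEEEproof}

\begin{remark}[Averaging is optional]
Theorem~\ref{thm:main} includes $\gamma=1$, although \cite[Remark~6]{source} regards averaging as essential. For $H=1$ it shows that Projected Push-Pull on a fixed graph converges linearly without its lazy step. This is consistent with \cite[Sec.~VI-D]{Akgun}, which excludes bounds on $\|\bv_+-\bv\|$ in which the coefficient of the optimality gap vanishes with $\alpha$. The proof of Theorem~\ref{thm:main} uses no such bound.
\end{remark}

\section{A Three-agent Example}\label{sec:example}

This section shows that each of the two error measures replaced in Theorem~\ref{thm:matrix} makes \eqref{eq:printed} fail.

\subsection{System Model}

Take three single-agent clusters with scalar actions, so that $S\equiv0$, and let
\[
f^1=\tfrac12x_1^2+3x_1x_2,\qquad f^2=\tfrac12x_2^2-3x_1x_2,\qquad f^3=\tfrac12x_3^2,\qquad
\bR=\frac14\begin{bmatrix}2&2&0\\1&2&1\\0&2&2\end{bmatrix}.
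\]
Then $\phi=(\frac14,\frac12,\frac14)^\T$, and $M(x)=(x_1+3x_2,\ x_2-3x_1,\ x_3)^\T$ is strongly monotone on $\re^3$ with $\mu=1$. For both choices of $X$ below, all assumptions of \cite{source} hold and $x^*=0$.

\subsection{Optimality Gap}\label{sec:gap}

Let $X=\re^3$ and let every row of $\bz(0)$ be $(1,1,0)$. Then $\bv(1)=\bv(0)$ and $\bE(0)=(\sqrt2,0,0)^\T$. With $t=\alpha\gamma$, the rows of $\bz(1)$ are $(1-4t,1,0)$, $(1,1+2t,0)$ and $(1,1,0)$. Hence
\[
\|\bz(1)-\bx^*\|_\phi^2=2+6t^2>2\qquad\text{for all }\alpha,\gamma>0 .
\]
Any matrix in \eqref{eq:printed} must therefore have its $(1,1)$ entry greater than $1$. This contradicts the stated form for small $\gamma$, and it rules out every nonnegative matrix of spectral radius less than $1$. The same data contradict \cite[Lemma~6]{source}.

\subsection{Consensus Error}

Let $X=\{0\}$, and let $\bz(0)$ have first column $(0,2,0)^\T$ and all other entries zero. The iterates $\bv(k),\bz(k)$ do not depend on $\alpha$ or $\gamma$. The first columns of $\bv(1)$, $\bz(1)$ and $\bv(2)$ are $(1,1,1)^\T$, $(0,1,1)^\T$ and $(\frac12,\frac34,1)^\T$, and the other columns vanish. So $D(\bv(1))=0$, while $D(\bv(2))$ is a positive constant. The $(2,1)$ entry in \eqref{eq:printed} thus cannot be $\OO(\gamma)$, whichever fixed norm measures the optimality gap. The agents agree on an infeasible point, and the projection then separates them. The distance $\Delta$ detects this situation, whereas $D$ does not.

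\section{Conclusions and Future Work}

Linear convergence of the algorithm of \cite{source} follows from one Lyapunov inequality, in which the projection and consensus residuals absorb the tracking error. The argument needs no averaging, and its lemmas also give a corrected form of the composite relation. Time-varying graphs are not covered: the weights $w_h$ would change over time, and with them the norm in which the gradient step contracts.

\end{document}
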